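# Batch Normalization Gives Power-Law Tails to the Units of Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the units of finite ReLU networks with Gaussian weight priors and batch normalization. Without normalization, a unit of layer $\ell$ is sub-Weibull with tail parameter $\ell/2$, and normalization has been expected to preserve this. We show that it produces power laws instead. At a new input, normalized with the statistics of an affinely independent batch, the tail is asymptotic to $C_\ell(\log t)^{\ell-2}/t$, and we identify $C_\ell$. From the fourth layer on, the tail index equals one for data sets of any size. These tails persist under the posterior, so the predictive mean does not exist. With exact population statistics the units have variance one, but their tail index is $2+e^{-\Theta(\ell)}$. A stabilizing constant $\varepsilon>0$ restores all moments, although a Cauchy lower bound remains over a range that grows geometrically with depth.

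## 1. Introduction

A prior on the weights of a neural network induces a prior on its hidden units. Vladimirova et al. (2019) showed that, for Gaussian weights and ReLU-like nonlinearities, the $L^q$ norm of a unit of layer $\ell$ grows like $q^{\ell/2}$. Such a unit is called *sub-Weibull* with tail parameter $\ell/2$. Depth makes the tails heavier, but every moment stays finite.

Their Remark 3.2 adds that normalization has no effect on the tails, because it consists of elementary operations. One of these operations, however, divides by a random standard deviation. This bounds a unit at the inputs from which the standard deviation was computed. Predictions are made at other inputs, where no such bound is available. We therefore ask: *what is the tail of a batch-normalized unit at a new input?*

Let $\nu$ be the distribution on $\mathbb R^d$ that supplies the normalization statistics. It may be a batch, a whole training set or a population. Write $\nu(f)$ and $\operatorname{sd}(f)$ for the mean and standard deviation of a function $f$ under $\nu$. Starting from $h^{(0)}(x)=x$, the network (Ioffe & Szegedy, 2015) is

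$$
g^{(\ell)}=W^{(\ell)}h^{(\ell-1)},\qquad 
z^{(\ell)}_j=\frac{g^{(\ell)}_j-\nu(g^{(\ell)}_j)}{\operatorname{sd}(g^{(\ell)}_j)},\qquad 
h^{(\ell)}_j=(z^{(\ell)}_j)_+ ,\tag{1}
$$

for $1\le j\le H_\ell$. The *tail index* of a random variable $Z$ is $\sup\{q\ge 0:\mathbb E|Z|^q<\infty\}$. It is infinite for sub-Weibull variables and equals one for Cauchy variables.

**Contributions.**

(i) For a finite batch, Theorem 3.1 shows that the tail index at a new input is one, however large the batch and the widths are. For affinely independent batches it gives the exact asymptotics.

(ii) For a continuous population, Theorem 3.3 shows that the tail index exceeds two by an amount that is exponentially small in the depth.

(iii) Section 4 transfers the finite-batch result to the posterior and quantifies the effect of the constant $\varepsilon$ that implementations add to the variance.

Section 2 reviews earlier work. Section 3 contains the theorems, Section 4 their consequences, and Section 5 some open questions. The lemmas are proved in the appendix.

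## 2. Related work

The sub-Weibull description has been refined in several ways. Zavatone-Veth & Pehlevan (2021) and Noci et al. (2021) expressed the unit priors of linear and ReLU networks through Meijer G-functions. Vladimirova et al. (2021) obtained two-sided Weibull-type bounds for a larger class of weight priors. These results concern unnormalized networks, whose units have all moments. Power laws have been obtained from heavy-tailed priors (Lee et al., 2022) and from a specially chosen nonlinearity (Long & Sedghi, 2019). Here the prior is Gaussian and the nonlinearity is ReLU.

Work on random batch-normalized networks has mostly addressed gradients and the geometry of the batch. Yang et al. (2019) established gradient explosion at infinite width, and Daneshmand et al. (2020) bounded the rank of the representation in linear networks. Two papers are closer to ours. Labatie (2019) studied input sensitivity under population statistics and observed numerically that fourth moments grow with depth. Nachum et al. (2024) observed that centering followed by ReLU drives a batch towards one cluster and one isolated point, and analyzed this configuration without the rescaling step. An exact version of their configuration is the source of our Cauchy tails. To our knowledge, the tail index of the units of (1) has not been determined before.

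Our proofs use two classical facts: a Student ratio with one degree of freedom is Cauchy, and products of variables with the same power tail acquire logarithmic factors (see Cline, 1986). We prove the versions we need.

## 3. Batch-normalized networks have power-law units

### 3.1. Assumptions on the network

The weights are independent $\mathcal N(0,1)$ variables. Another variance would give the same units, and biases in $g^{(\ell)}$ would cancel. The scale and shift parameters of batch normalization are kept at their standard initial values, one and zero. All widths are at least two. The law $\nu$ has compact support and mean $\bar x$, and is not a point mass. We write $\mathcal F_\ell$ for the $\sigma$-field generated by the first $\ell$ weight matrices, and $A\asymp B$ when $A/B$ lies between two positive constants.

**Lemma 3.1 (Variance after ReLU).** *If $\nu(z)=0$, $\nu(z^2)=1$ and $|z|\le M$ on the support of $\nu$, then $\operatorname{sd}(z_+)\ge 1/(4M^2)$.*

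By induction, all denominators in (1) are therefore positive almost surely. Fix an input $x$ and set

$$
a_\ell=h^{(\ell)}(x)-\nu(h^{(\ell)}),\qquad \Sigma_\ell=\operatorname{Cov}_\nu(h^{(\ell)}),\qquad R_\ell=1+\|z^{(\ell)}(x)\|.
$$

A unit of layer $\ell+1$ with weight row $w$ takes the value $\langle w,a_\ell\rangle/\sqrt{w^\top\Sigma_\ell w}$ at $x$. For $v\ne0$, define the seminorm $N_v(a)=\operatorname{dist}(a,\mathbb Rv)/\|v\|$.

**Lemma 3.2 (One normalized unit).** *Let $w$ be standard Gaussian in dimension at least two, let $\Sigma\neq0$ be positive semidefinite, and let $Z=\langle w,a\rangle/\sqrt{w^\top\Sigma w}$.*

*(a) If $\Sigma=vv^\top$, then $Z=\sigma m+N_v(a)\,\xi$, where $m=\langle a,v\rangle/\|v\|^2$, $\sigma=\operatorname{sign}\langle w,v\rangle$, and $\xi$ is standard Cauchy and independent of $\sigma$.*

*(b) In general, $\mathbb P(|Z|>t)\le \|a\|/(t\sqrt{\lambda_{\max}(\Sigma)})$.*

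*(c) If $\operatorname{rank}\Sigma\ge2$, then $\mathbb P(|Z|>t)=O(t^{-2})$.*

Until Section 3.4, $\nu$ is uniform on a *batch* of distinct points $x_1,\dots,x_n$ that do not all lie on one line. In particular $n\ge3$, and $|z_j^{(\ell)}|\le\sqrt n$ on the batch.

**Lemma 3.3 (Upper bounds).** *We have $\mathbb ER_1<\infty$. If $k\ge1$, $E\in\mathcal F_k$ and $\mathbb E[R_k;E]<\infty$, then for $\ell>k$,*
$$\mathbb P(E,\ R_\ell>t)=O\big((\log t)^{\ell-k-1}/t\big).$$
*If also $\operatorname{rank}\Sigma_k\ge2$ almost surely on $E$, then $O$ can be replaced by $o$.*

**Definition 3.1 (Collapsed layer).** Layer $k$ is *collapsed* if, for some $i$, every $z_j^{(k)}$ is positive at $x_i$ and negative at the other batch points. We denote this event by $\mathcal C_k$.

On $\mathcal C_k$, the points $x_{i'}$ with $i'\ne i$ have a common image in every layer $\ell\ge k$. Hence

$$
\Sigma_\ell=v_\ell v_\ell^\top,\qquad v_\ell=\tfrac{\sqrt{n-1}}{n}\big(h^{(\ell)}(x_i)-h^{(\ell)}(x_{i'})\big).\tag{2}
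$$

On this event we put $\rho_\ell=N_{v_\ell}(a_\ell)$. It measures how far the image of $x$ lies from the line that carries the batch. Finally, let

$$
\kappa_\ell=\frac1\pi\,\mathbb E\sum_{j=1}^{H_\ell}\frac{\sqrt{\|V\|^2-V_j^2}}{\|V\|^2}>0,
$$

where $V\in\mathbb R^{H_\ell}$ has independent coordinates, uniform on $\{1-1/n,\,-1/n\}$.

### 3.2. Main theorem

**Theorem 3.1 (Cauchy-type units).** *Let $\bar F_\ell(t)=\mathbb P(|z_j^{(\ell)}(x)|>t)$. For every $\ell\geq 2$, we have $\bar F_\ell(t)=O((\log t)^{\ell-2}/t)$ as $t\to\infty$. Moreover:*

*(i) Suppose that the batch is affinely independent and that $x$ lies on none of the $n$ closed half-lines from $\bar x$ through the $x_i$. Then for every $\ell\ge2$,*

$$
\bar F_\ell(t)\sim C_\ell\,\frac{(\log t)^{\ell-2}}{t},\qquad 
C_\ell=\frac2\pi\,\mathbb E[\rho_1;\mathcal C_1]\,\frac{\kappa_2\cdots\kappa_{\ell-1}}{(\ell-2)!}\in(0,\infty).
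$$

*(ii) Suppose that the affine hull of the batch has dimension at least three, that $H_2\ge6$, and that $x\notin\{\bar x,x_1,\dots,x_n\}$. Then for every $\ell\ge4$ there is $c>0$ such that $\bar F_\ell(t)\ge c(\log t)^{\ell-4}/t$ for large $t$.*

*In both cases the tail index is one and $\mathbb E|z_j^{(\ell)}(x)|=\infty$.*

Case (i) covers a generic mini-batch of high-dimensional inputs. Case (ii) allows any sample size. Since $z_j^{(\ell)}(x)$ is symmetric, the post-nonlinearity $h_j^{(\ell)}(x)$ has tail $\bar F_\ell/2$.

*Proof.* The upper bound is Lemma 3.3 with $k=1$. For the rest, we locate a collapse and apply Theorem 3.2 below.

*1. Asymptotics in case (i).* We claim that $\operatorname{rank}\Sigma_1\ge2$ almost surely outside $\mathcal C_1$. For a row $w$ of $W^{(1)}$, the vector $\zeta=(\langle w,x_i-\bar x\rangle)_{i\le n}$ has a density on the hyperplane $\sum_i\zeta_i=0$. Since $n\ge3$, any two of its coordinates have a joint density.

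Let $\zeta'$ correspond to another row. If $\Sigma_1$ has rank one, then $\zeta'_+=b\zeta_++b'\mathbf 1$ with $b\ne0$. Both vectors have minimum zero, so $\zeta'_+$ is a positive multiple of either $\zeta_+$ or $(\max\zeta)\mathbf 1-\zeta_+$. If $\zeta'$ had two positive coordinates, their ratio would belong to a finite set determined by $\zeta$, which has probability zero. So each unit is positive at exactly one batch point. This rules out the second alternative, which would have $n-1\ge2$ positive coordinates. The point is therefore the same for all units, and the claim follows.

By Lemma 3.3, the complement of $\mathcal C_1$ contributes $o((\log t)^{\ell-2}/t)$ to $\bar F_\ell(t)$. Theorem 3.2 with $E=\mathcal C_1$ gives the stated finite constant.

*2. Positivity in case (i).* Let $K_i$ be the cone of rows $w$ with $\langle w,x_r-\bar x\rangle<0$ for all $r\ne i$. It is open, and it is nonempty because the $n-1$ vectors $x_r-\bar x$ are linearly independent. When all rows lie in $K_i$, the layer is collapsed, and $\rho_1>0$ unless the continuous function

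$$
\varphi_i(w)=\frac{\langle w,x-\bar x\rangle_+}{\langle w,x_i-\bar x\rangle}
$$

takes the same value on all rows. It suffices to find an $i$ for which $\varphi_i$ is not constant on $K_i$.

If $x$ is outside the affine hull of the batch, moving $w$ orthogonally to that hull makes $\varphi_i$ arbitrarily large. Otherwise write $x-\bar x=\sum_r\lambda_r(x_r-\bar x)$ and choose $i$ with $\lambda_i$ maximal. On $K_i$,

$$
\varphi_i(w)=\frac{\sum_{r\ne i}(\lambda_i-\lambda_r)|\zeta_r|}{\sum_{r\ne i}|\zeta_r|},
$$

and the $|\zeta_r|$ can be arbitrary positive numbers. This is constant only if the $\lambda_r$ with $r\ne i$ all coincide. In that case $x$ lies on the half-line through $x_i$, which was excluded.

*3. Case (ii).* Translate so that $\bar x=0$, and choose $x_i$ linearly independent of $x$. By the dimension assumption, some unit vector $e_0$ is orthogonal to $x$ and $x_i$ but not to the whole batch. We can then choose a unit vector $e$ near $e_0$ such that $y=\langle e,\cdot\rangle$ takes distinct values at $x,x_1,\dots,x_n$, and such that $y(x)$ and $y(x_i)$ lie in $(0,\nu(y_+))$.

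By Lemma A.2, the second layer can compute positive multiples of six ramps $(y-\tau)_+$ with any knots in this interval. Three ramps combine into a narrow tent $T_i$, equal to one at $x_i$ and to zero at the other $n$ points. The other three give a tent $T$, equal to one at $x$ and to zero on the batch.

Take $g^{(3)}_1=T_i+T$, and $g^{(3)}_j=T_i$ for $j\ge2$. Then layer 3 is collapsed, $v_3$ is proportional to $\mathbf 1$, and only the first coordinate of $h^{(3)}(x)$ is nonzero. Hence $\rho_3>0$. By continuity, collapse and $\rho_3>0$ persist on a small ball of weights, on which $R_3$ is bounded. Apply Theorem 3.2 to this event with $k=3$. ∎

**Remark 3.1.** In case (i), the proof shows that the first layer is collapsed with conditional probability tending to one, given $|z_j^{(\ell)}(x)|>t$. The unconditional probability of collapse decays exponentially in $H_1$; for an equilateral triangle it is $3\cdot6^{-H_1}$. In wide networks the asymptotic regime may thus begin very far in the tail.

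### 3.3. Intermediate theorem

After a collapse, each layer multiplies $\rho_\ell$ by an independent factor with a Cauchy-type tail, up to a negligible error.

**Theorem 3.2 (Propagation after a collapse).** *Let $E\in\mathcal F_k$ satisfy $E\subset\mathcal C_k$, $\mathbb P(E)>0$ and $\mathbb E[R_k;E]<\infty$. Then $\mathbb E[\rho_k;E]<\infty$ and, for $\ell>k$,*

$$
\mathbb P\big(E,\ |z_j^{(\ell)}(x)|>t\big)=\Big(\frac2\pi\,\mathbb E[\rho_k;E]\,\frac{\kappa_{k+1}\cdots\kappa_{\ell-1}}{(\ell-k-1)!}+o(1)\Big)\frac{(\log t)^{\ell-k-1}}{t}.
$$

*Proof.* We condition on $E$ throughout. The later weights remain independent Gaussians.

*1. One layer.* Let $\ell\ge k$. By (2) and Lemma 3.2(a),

$$
z_j^{(\ell+1)}(x)=\sigma_jm_\ell+\rho_\ell\,\xi_j.\tag{3}
$$

The uniform signs $\sigma_j$ and the Cauchy variables $\xi_j$ are mutually independent and independent of $\mathcal F_\ell$. Lemma 3.1 gives $\|v_\ell\|\ge1/(4n)$, so $|m_\ell|+\rho_\ell\le CR_\ell$ for a deterministic $C$.

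On the batch, $z_j^{(\ell+1)}$ equals $\sigma_j\sqrt{n-1}$ at the isolated point and $-\sigma_j/\sqrt{n-1}$ elsewhere. By (2), coordinate $j$ of $v_{\ell+1}$ is $1-1/n$ if $\sigma_j=1$, and $-1/n$ otherwise. Thus $v_{\ell+1}$ depends only on the signs and has the law of $V$.

Each coordinate of $a_{\ell+1}-\rho_\ell\,\xi_+$ is at most $|m_\ell|+1$ in absolute value. Since $N_{v_{\ell+1}}$ is a seminorm bounded by $n\|\cdot\|$,

$$
|\rho_{\ell+1}-\rho_\ell Y_{\ell+1}|\le C'R_\ell,\qquad Y_{\ell+1}=N_{v_{\ell+1}}(\xi_+),\tag{4}
$$

and $Y_{\ell+1}$ is independent of $\mathcal F_\ell$.

*2. Tail of the factor.* Outside an event of probability $O(t^{-4/3})$, at most one $|\xi_j|$ exceeds $t^{2/3}$. In that case, writing $\mathbf e_j$ for the coordinate vectors,
$$Y_{\ell+1}=\max_j N_{v_{\ell+1}}(\mathbf e_j)(\xi_j)_++O(t^{2/3}).$$
We have $\mathbb P(\xi_j>t)\sim1/(\pi t)$ and $N_v(\mathbf e_j)=\sqrt{\|v\|^2-v_j^2}/\|v\|^2$. Conditioning on the signs gives $t\,\mathbb P(Y_{\ell+1}>t)\to\kappa_{\ell+1}$.

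*3. Induction on the depth.* We claim that, for $\ell>k$,

$$
\mathbb P(\rho_\ell>t)=\Big(\mathbb E[\rho_k]\,\frac{\kappa_{k+1}\cdots\kappa_\ell}{(\ell-k-1)!}+o(1)\Big)\frac{(\log t)^{\ell-k-1}}t.\tag{5}
$$

Suppose that $\ell=k$, or that (5) holds at $\ell$. By Lemma A.1, the product $\rho_\ell Y_{\ell+1}$ has the tail that (5) asserts at $\ell+1$. For every $\delta>0$,
$$\mathbb P(C'R_\ell>\delta t)=o\big((\log t)^{\ell-k}/t\big),$$
by integrability if $\ell=k$ and by Lemma 3.3 otherwise. Using (4) at the thresholds $(1\pm\delta)t$ and letting $\delta\to0$ proves (5) at $\ell+1$.

The same argument applied to (3), with $|\xi_j|$ in place of $Y_{\ell+1}$ and $2/\pi$ in place of $\kappa_{\ell+1}$, gives the theorem. ∎

### 3.4. Population statistics

One might attribute Theorem 3.1 to the use of a finite sample. Now let $\nu$ be the population itself, and let $X\sim\nu$ be independent of the weights. Then $z_j^{(\ell)}(X)$ has variance exactly one. We show that deep units have very little integrability beyond this.

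**Definition 3.2 (Regular population).** The compactly supported law $\nu$ is *regular* if there are a unit vector $e$ and $r>0$ with the following property. For every unit vector $e'$ with $\|e'-e\|\le r$, the law of $\langle e',X-\bar x\rangle$ has on $(-r,r)$ a density with values in $[r,1/r]$.

Examples are the uniform laws on a convex body and on a sphere with $d\ge2$. Any law whose density with respect to one of these is bounded away from zero and infinity is also regular.

**Theorem 3.3 (The tail index tends to two).** *Let $\nu$ be regular, let all widths be at least three, and let $H_2\ge5$. Put $N=dH_1+H_1H_2+H_2H_3$. For $\ell\ge4$, the tail index $\alpha_\ell$ of $z_j^{(\ell)}(X)$ satisfies*

$$
2+3^{\,2-\ell}\ \le\ \alpha_\ell\ \le\ 2+6N\,2^{-\lfloor(\ell-4)/3\rfloor}.
$$

*If $\nu$ is uniform on a sphere, the same bounds hold for $z_j^{(\ell)}(x)$ at every fixed $x$ on that sphere.*

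The role of the isolated batch point is now played by a set of small mass.

**Definition 3.3 (Spike).** Layer $\ell$ is a *$(p,K)$-spike* if, on the support of $\nu$, the functions $f_j=\sqrt p\,h_j^{(\ell)}$ satisfy:

- (S1) $f_j\le K$ for all $j$, and $\nu(f_1>0)\le Kp$;
- (S2) $f_j=0$ on $\{f_1\le1/K\}$ for all $j\ge2$, and $\nu(f_2)\ge p/K$;
- (S3) on $(0,1/K)$, the law of $f_1$ under $\nu$ has a density with values in $[p/K,Kp]$.

Multiplying each $f_j$ by a factor $\asymp1$ changes only $K$. The next two lemmas hold under the assumptions of Theorem 3.3.

**Lemma 3.4 (Creating a spike).** *There are $K,c>0$ such that, for all small $p$, layer 3 is a $(p,K)$-spike with probability at least $cp^{3N}$.*

**Lemma 3.5 (Squaring a spike).** *For every $K$ and $\ell$ there are $K',c,p_0>0$ with the following property. If $p\le p_0$ and layer $\ell$ is a $(p,K)$-spike, then, given $\mathcal F_\ell$, layer $\ell+3$ is a $(p^2,K')$-spike with probability at least $c$.*

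The probability in Lemma 3.5 does not depend on $p$. Only the first spike requires finely tuned weights.

*Proof of Theorem 3.3.*

*1. Upper bound.* Let $m=\lfloor(\ell-4)/3\rfloor$. Apply Lemma 3.4 once and Lemma 3.5 $m$ times. For small $p$, layer $3+3m$ is a $(p^{2^m},K)$-spike with probability at least $cp^{3N}$, where $c$ and $K$ do not depend on $p$. That layer vanishes outside a set $S$ of mass $\nu(S)\le Kp^{2^m}\le1/2$. So $z=z_j^{(\ell)}$ equals a constant $z_0$ outside $S$.

Since $\nu(z)=0$, the Cauchy–Schwarz inequality gives $z_0^2\,\nu(S^c)^2\le\nu(S)\int_Sz^2d\nu$. Hence $\int_{S^c}z^2d\nu\le\int_Sz^2d\nu$, and so $\int_Sz^2d\nu\ge1/2$. For $q>2$, Hölder's inequality yields $\nu(|z|^q)\ge2^{-q/2}\nu(S)^{1-q/2}$. Therefore

$$
\mathbb E|z(X)|^q\ \ge\ c'\,p^{\,3N-2^m(q/2-1)}.
$$

If $q>2+6N2^{-m}$, letting $p\to0$ shows that this moment is infinite.

*2. Lower bound.* Let $M_\ell$ be the maximum of $|z_j^{(\ell)}|$ over $j$ and over the support of $\nu$. The centered support is a bounded subset of the range of $\Sigma_0$, so by Cauchy–Schwarz $M_1$ is bounded by a deterministic constant.

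Let $u$ be a unit top eigenvector of $\Sigma_\ell$, and let $w_j$ be the rows of $W^{(\ell+1)}$. Lemma 3.1 gives $\operatorname{sd}(g_j^{(\ell+1)})\ge|\langle w_j,u\rangle|/(4M_\ell^2)$. Hence

$$
M_{\ell+1}\le M_\ell^3\,Q_{\ell+1},\qquad Q_{\ell+1}=4\sqrt{H_\ell}\,\max_j\frac{\|w_j\|}{|\langle w_j,u\rangle|}.
$$

By rotation invariance, $Q_{\ell+1}$ is independent of $\mathcal F_\ell$. It has finite moments of every positive order below one. Iterating, $M_\ell\le C\prod_{i=2}^\ell Q_i^{3^{\ell-i}}$, so $\mathbb EM_\ell^s<\infty$ for $0<s<3^{2-\ell}$. The bound follows from $\nu(|z|^{2+s})\le M_\ell^s\,\nu(z^2)=M_\ell^s$.

*3. The sphere.* Both $\nu$ and the law of $W^{(1)}$ are rotation invariant. So $z_j^{(\ell)}(x)$ has the same law for all $x$ on the sphere, which is then the law of $z_j^{(\ell)}(X)$. ∎

## 4. Consequences for inference

We return to a finite batch. Put $k=1$ in case (i) of Theorem 3.1 and $k=3$ in case (ii).

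### 4.1. The posterior has the same tails

Let the batch be the set of training inputs. Add an output $F=\langle w,h^{(L)}\rangle+b$, where $(w,b)$ has an independent standard Gaussian prior. Let the likelihood be a positive, continuous and bounded function of $(F(x_1),\dots,F(x_n))$, as in regression with Gaussian noise of fixed variance. Denote the posterior by $\Pi$.

**Corollary 4.1 (No predictive mean).** *The posterior tail of every hidden unit is within constant factors of its prior tail. In both cases of Theorem 3.1, for $L>k$, for either sign and for large $t$,*

$$
\Pi\big(\pm F(x)>t\big)\ge c\,(\log t)^{L-k-1}/t .
$$

*In case (i) this order is exact. In particular, $F(x)$ has no posterior mean.*

*Proof.* On the batch, all coordinates of $h^{(L)}$ are at most $\sqrt n$. Hence, on $B=\{\|w\|\le2,\ |b|\le1\}$, the likelihood is bounded below uniformly in the hidden weights. It is bounded above everywhere. After integrating out $(w,b)$, the posterior density of the hidden weights relative to their prior lies between two positive constants. This proves the first claim.

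Given $h=h^{(L)}(x)\neq 0$, the event $B\cap\{\pm\langle w,h\rangle\ge\|h\|\}$ has a fixed positive prior probability. Therefore $\Pi(\pm F(x)>t)\ge c\,\mathbb P(\|h\|>t+1)$, and Theorem 3.1 gives the lower bound.

For the upper bound, $|F(x)|\le AR_L$, where $A=1+\|w\|+|b|$ is independent of $R_L$ under the prior. Conditioning on $A$ and using Lemma 3.3 gives $\Pi(|F(x)|>t)\le C\,\mathbb E[A](\log t)^{L-2}/t$ for large $t$. ∎

By the converse to the strong law of large numbers, the running averages of $F(x)$ over independent posterior draws are almost surely unbounded. Predictive quantiles remain well defined.

### 4.2. The stabilizing constant

Implementations replace $\operatorname{sd}(g)$ in (1) by $\sqrt{\operatorname{sd}(g)^2+\varepsilon}$. With weight variance $\sigma_w^2$, only $\varepsilon/\sigma_w^2$ matters, so (1) is also the limit of a vague prior on the hidden weights.

For $\varepsilon>0$, a unit is at most $C\varepsilon^{-\ell/2}\prod_{i\le\ell}\|W^{(i)}\|$ in absolute value. The sub-Weibull upper bound with parameter $\ell/2$ therefore does hold. It is not uniform in $\varepsilon$: by Fatou's lemma, every moment shown above to be infinite diverges as $\varepsilon\to0$. The next result shows how far the heavy tail extends.

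**Proposition 4.1.** *In both cases of Theorem 3.1, for $\ell>k$ there is $c>0$, independent of $\varepsilon$, such that*

$$
\mathbb P\big(z_j^{(\ell)}(x)>t\big)\ge c/t\qquad\text{for }1\le t\le c\,\varepsilon^{-(\ell-k)/2}.
$$

*For small $\varepsilon$, the variance is thus at least a constant times $\varepsilon^{-(\ell-k)/2}$.*

*Proof.* We may assume that $\varepsilon$ is small. Put $D_i=\operatorname{dist}(a_i,\mathbb Rv_i)$. By the proof of Theorem 3.1 and continuity, there is a fixed ball of weights on which, for all small $\varepsilon$, layer $k$ is collapsed and $D_k,\|v_k\|\ge c_0$. We take $0<c_0\le1/(2n)$.

Consider a layer $i\ge k$ with $D,\|v\|\ge c_0$. We drop its index and mark the next layer by primes. Let $\sqrt\varepsilon\le\delta\le\delta_0$. We require of the first two rows of the next layer that

$$
|\langle w_1,v\rangle|\le\delta,\qquad\langle w_1,a\rangle\ge D,\qquad|\langle w_2,v\rangle|\ge1,\qquad\langle w_2,a\rangle\le0.
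$$

We have $\langle w,a\rangle=m\langle w,v\rangle+DG$, where $G$ is standard normal and independent of $\langle w,v\rangle$. Also $c_0\le\|v\|\le\sqrt{H_i}$. By symmetry, this event has conditional probability at least $c_1\delta$.

On this event, $z_1'(x)\ge D/(\sqrt2\delta)$, $z_2'(x)\le0$ and $|v_2'|\ge1/(2n)$. All coordinates of $v'$ and $\nu(h')$ are at most one in absolute value. So, for $\delta_0$ small,

$$
D'\ \ge\ \frac{|a_1'v_2'-a_2'v_1'|}{\sqrt2}\ \ge\ \frac{D}{8n\delta}\ \ge\ c_0 .
$$

Iterating gives $\mathbb P(z_1^{(\ell)}(x)>c_2\delta^{-(\ell-k)})\ge c_3\delta^{\ell-k}$. Varying $\delta$ proves the claim for $t$ above a fixed constant, and monotonicity covers the remaining $t\geq 1$. ∎

Table 1 compares the regimes.

| Network and input | Unit of layer $\ell$ |
|---|---|
| No normalization (Vladimirova et al., 2019) | sub-Weibull with parameter $\ell/2$ |
| Finite batch, input in the batch | bounded |
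| Finite batch, new input (Theorem 3.1) | tail index $1$ |
| Population statistics (Theorem 3.3) | tail index $2+e^{-\Theta(\ell)}$ |

*Table 1. Tails of deep units under Gaussian weights, with $\varepsilon=0$.*

## 5. Conclusion and future work

Batch normalization changes the kind of prior that Gaussian weights place on the units. ReLU can merge almost all reference points, after which the next layers divide by standard deviations that are easily small. For a finite data set this gives Cauchy-type tails, which the posterior inherits. For a regular population it gives thin spikes, and every fixed moment of order above two is infinite at sufficient depth.

Three questions remain. We have not found the exact exponential rate of $\alpha_\ell-2$, which lies between $3^{-\ell}$ and $2^{-\ell/3}$ up to constants. The exact power of the logarithm is open for affinely dependent batches. Finally, our constructions use the flat part of ReLU and fixed scale and shift parameters, so other nonlinearities and priors on those parameters need separate arguments.

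## A. Additional technical results

**Proof of Lemma 3.1.** Put $\mu=\nu(z_+)=\nu(z_-)$. From $1=\nu(z^2)\le M\nu(|z|)$ we get $\mu\ge1/(2M)$. By Cauchy–Schwarz, $\nu(z<0)\ge\mu^2$. Since $z_+=0$ on $\{z<0\}$, the variance of $z_+$ is at least $\mu^2\nu(z<0)\ge\mu^4$. ∎

**Proof of Lemma 3.2.** (a) Write $a=mv+N_v(a)\|v\|\,u$, with $u$ a unit vector orthogonal to $v$. The identity holds with $\xi=\langle w,u\rangle/|\langle w,v/\|v\|\rangle|$. This variable is standard Cauchy and independent of the sign of $\langle w,v\rangle$.

(b) Let $v$ be a top eigenvector with $\|v\|^2=\lambda_{\max}$. Replacing $\Sigma$ by $vv^\top$ can only increase $|Z|$. By (a), $|Z|\le\|a\|\lambda_{\max}^{-1/2}\sqrt{1+\xi^2}$. For $s\ge1$, we have $\mathbb P(\sqrt{1+\xi^2}>s)=\frac2\pi\arcsin(1/s)\le1/s$.

(c) In an eigenbasis of $\Sigma$, we have $Z^2\le C(1+U/(w_1^2+w_2^2))$, where $U=\sum_{i\ge3}w_i^2$. Condition on $U$ and use $\mathbb P(w_1^2+w_2^2<s)\le s/2$. ∎

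**Proof of Lemma 3.3.** The batch is not collinear, so Lemma 3.2(c) gives $\mathbb ER_1<\infty$. For $\ell\ge1$ we have $\|a_\ell\|\le CR_\ell$, and Lemma 3.1 gives $\lambda_{\max}(\Sigma_\ell)\ge(4n)^{-2}$. By Lemma 3.2(b) and a union bound,

$$
t\,\mathbb P(R_{\ell+1}>t\mid\mathcal F_\ell)\le C\min(R_\ell,t),\qquad t\ge2.\tag{6}
$$

This proves the bound at layer $k+1$. If $\operatorname{rank}\Sigma_k\ge2$, the left side of (6) with $\ell=k$ tends to zero by Lemma 3.2(c). Dominated convergence then gives the $o(1/t)$ bound. Both statements extend to deeper layers by induction, since (6) implies

$$
t\,\mathbb P(E,\ R_{\ell+1}>t)\le C\int_0^t\mathbb P(E,\ R_\ell>s)\,ds.\qquad∎
$$

**Lemma A.1 (Products).** *Let $U,Y\ge0$ be independent, with $t\,\mathbb P(Y>t)\to b<\infty$. Suppose either that $r=0$ and $\mathbb EU=c<\infty$, or that $r\ge1$ and $\mathbb P(U>t)=(rc+o(1))(\log t)^{r-1}/t$. Then $\mathbb P(UY>t)=(bc+o(1))(\log t)^r/t$.*

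*Proof.* In both cases $\mathbb E\min(U,t)=(c+o(1))(\log t)^r$ and $t\,\mathbb P(U>t)=o((\log t)^r)$. For fixed $A$, the event $\{U>t/A\}$ is thus negligible, and $\mathbb E[U;U\le t/A]=(c+o(1))(\log t)^r$. Given $\delta>0$, choose $A$ so that $|s\,\mathbb P(Y>s)-b|\le\delta$ for $s\ge A$. On $\{U\le t/A\}$, the quantity $t\,\mathbb P(UY>t\mid U)$ lies between $(b-\delta)U$ and $(b+\delta)U$. Take expectations, let $t\to\infty$, and then let $\delta\to0$. ∎

**Lemma A.2 (Ramps).** *Let $e$ be a unit vector, $y=\langle e,\cdot-\bar x\rangle$, and suppose that $\mu=\nu(y_+)>0$. For any $\tau_1,\dots,\tau_{H_2}\in(0,\mu)$, there are weights for which $h_j^{(2)}=(y-\tau_j)_+/s_j$ on $\mathbb R^d$. Uniformly in the knots, these weights are bounded and $s_j=\operatorname{sd}(g_j^{(2)})\asymp1$.*

*Proof.* Take the rows of $W^{(1)}$ to be $e,-e,e,\dots,e$. The first two post-nonlinearities are $y_\pm/\operatorname{sd}(y)$. Combine them into
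$$g_j^{(2)}=y_+-(1-\tau_j/\mu)\,y_-.$$
This function has mean $\tau_j$, and $(g_j^{(2)}-\tau_j)_+=(y-\tau_j)_+$. Finally, $|g_j^{(2)}|\le|y|$ and $\operatorname{Cov}_\nu(g_j^{(2)},y)\ge\nu(y_+^2)$, which bound $s_j$ above and below. ∎

**Proof of Lemma 3.4.** All estimates are on the support of $\nu$, with constants independent of $p$.

*1. Reference weights.* Take $e$ and $r$ from Definition 3.2, and $y$ and $\mu$ from Lemma A.2. Fix $0<\tau<\min(\mu,r)$, and use the knots $\tau_j=\tau+jp$. Put $u=(y-\tau_3)/p$ and

$$
T_1=(2-|u|)_+,\qquad T_j=(1-|u|)_+\quad(j\ge2).
$$

The function $pT_1$ is the combination of the ramps at $\tau_1,\tau_3,\tau_5$ with coefficients $1,-2,1$. For $j\ge2$, the same holds for $pT_j$ with the knots $\tau_2,\tau_3,\tau_4$. So there are bounded reference weights for which $g_j^{(3)}=pT_j$.

*2. Perturbation.* With probability at least $cp^{3N}$, all $N$ weights are within $p^3$ of their reference values. The reference standard deviations in layers 1 and 2 are bounded below. Hence the means, standard deviations and units of these two layers move by $O(p^3)$, and

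$$
G_j:=g_j^{(3)}/p=T_j+O(p^2).
$$

Regularity gives $\nu(G_j)\asymp p$ and $\operatorname{sd}(G_j)\asymp\sqrt p$. It therefore suffices to check (S1)–(S3) for $f_j=(G_j-\nu(G_j))_+$.

If $f_j>0$, then $T_j>c_1p$ for a constant $c_1>0$. This gives (S1). For $j\ge2$ it also gives $|u|<1$, and hence $f_1>1/2$. Since $\nu(f_2)\asymp p$, (S2) follows.

*3. The density.* Let $J=(\nu(G_1),\nu(G_1)+1/2)$. If $G_1\in J$, the input lies in one of the two slabs
$$S_\pm=\{5/4<\pm u<2-c_1p\}.$$
On these slabs, every reference unit $z_j^{(1)}$ or $z_j^{(2)}$ is at least a constant times $p^2$ away from zero. The perturbation therefore changes none of their signs.

It follows that $G_1$ agrees on $S_\pm$ with an affine function $L_\pm$. Its gradient is $p^{-1}(\mp e+O(p^3))$, and $L_\pm=2\mp u+O(p^2)$ on the whole support. Conversely, if $c_1$ was chosen small enough, $L_\pm\in J$ forces the input into $S_\pm$. For every interval $I\subset J$, regularity now gives

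$$
\nu(G_1\in I)=\nu(L_+\in I)+\nu(L_-\in I)\asymp p\,|I|.
$$

This is (S3). ∎

**Proof of Lemma 3.5.** We work on the support of $\nu$ and write $H=H_{\ell+1}\ge3$. We will choose a small $\beta\le1/20$, then $\eta$ sufficiently small relative to $\beta$, and then a sufficiently small $p_0\le\eta$. The constants in $O(\cdot)$, and all constants in Step 1, depend only on $K$ and the widths. The other constants may also depend on $\beta$ and $\eta$. None depends on $p$.

*1. Layer $\ell+1$: reduction to one variable.* Fix a small $\gamma>0$. With probability bounded below, each $g_j^{(\ell+1)}$ is a negative multiple of a function

$$
u_j=f_1+jf_2+\sum_{i\ge2}\gamma_{ji}f_i,\qquad 0\le\gamma_{ji}\le\gamma.
$$

Put $\theta_0=0$ and $\theta_j=\nu(u_j)/p$. We have $\nu(f_i)\le K^2p$ and $\nu(f_2)\ge p/K$. So $\gamma$ can be chosen, depending only on $K$ and the widths, to make $\theta_j-\theta_{j-1}\asymp1$ for $1\le j\le H$. Each $u_j$ is bounded, has mean $\asymp p$, and vanishes outside a set of mass $O(p)$. Hence $\operatorname{sd}(u_j)\asymp\sqrt p$.

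Let $s=f_1/p$, and take $p_0$ small enough that $p\theta_H<1/K$. Then

$$
(\nu(u_j)-u_j)_+=p\,(\theta_j-s)_+ .
$$

Indeed, $u_j=f_1$ where $f_1\le1/K$ by (S2), and both sides vanish elsewhere. Thus
$$h_j^{(\ell+1)}=c_j\sqrt p\,(\theta_j-s)_+,\qquad c_j\asymp1,$$
and every later unit is a function of $s$ alone. By (S1) and (S3),

$$
\bar p:=\nu(s>0)\asymp p,\qquad s\text{ has a density }\asymp p^2\text{ on }(0,\theta_H).\tag{7}
$$

*2. Layer $\ell+2$: a bump on the transition region.* The function $G_j=g_j^{(\ell+2)}/\sqrt p$ is continuous in $s$, affine between the knots $\theta_i$, and zero on $[\theta_H,\infty)$. Its values at $\theta_0,\dots,\theta_{H-1}$ are the image of its Gaussian weight row under a triangular matrix. This matrix has bounded entries and diagonal entries $c_i(\theta_i-\theta_{i-1})\asymp1$. Prescribing bounded values at these knots to accuracy $\eta$ therefore has probability bounded below.

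Let $\Gamma$ be the continuous function on $[\theta_1,\infty)$, affine between knots, with

$$
\Gamma(\theta_1)=-1,\qquad\Gamma(\theta_2)=\dots=\Gamma(\theta_{H-1})=1,\qquad\Gamma=0\text{ on }[\theta_H,\infty).
$$

Put $\beta_1=\beta$, and $\beta_j=2\beta$ for $j\ge2$. We require $|G_j(0)-\beta_j|\le\eta$, and $|G_j-\Gamma|\le\eta$ on $[\theta_1,\infty)$. By (7),

$$
\nu(G_j)=(1-\bar p)\,G_j(0)+O(p^2),\qquad\operatorname{sd}(G_j)\asymp\sqrt p.
$$

The functions $q_j=(G_j-\nu(G_j))_+$ vanish at $\theta_1$ and on $[\theta_H,\infty)$. They satisfy

$$
q_j=(b_j-\lambda_js)_+\ \text{ on }[0,\theta_1],\qquad q_j=(\Gamma-\beta_j)_++O(\eta)\ \text{ on }[\theta_1,\infty),\tag{8}
$$

where $b_j=\bar p\,(\beta_j+O(\eta))$ and $\lambda_j=(1+\beta_j+O(\eta))/\theta_1$. All $b_j$ and $\lambda_j$ are positive, with $b_1\le b_2$ and $\lambda_1\le\lambda_2$.

*3. Layer $\ell+3$: isolating the bump.* We have $h_i^{(\ell+2)}=q_i/\operatorname{sd}(G_i)$. So, with probability bounded below, the functions $\psi_j=\sqrt p\,g_j^{(\ell+3)}$ have the form

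$$
\psi_1=q_1+\sum_i\eta_{1i}q_i,\qquad\psi_j=2q_2-q_1+\sum_i\eta_{ji}q_i\quad(j\ge2),\qquad\eta_{ji}\in[\eta,2\eta].
$$

They are bounded, and (8) gives the following facts for every $j$.

- We have $0<\psi_j(0)\le4\beta\bar p$, and $\psi_j=0$ on $[\theta_H,\infty)$.
- On $[0,\theta_1]$ we have $\psi_j\le\psi_j(0)$. Indeed, $q_i(0)-q_i(s)=\min(b_i,\lambda_is)$ is nonnegative, and is at least as large for $i=2$ as for $i=1$.
- We have $\psi_j\ge-2\beta$ everywhere, and $\psi_j\ge1/4$ on $A=\{s\ge\theta_1,\ \Gamma(s)\ge1/2\}$.

Consequently,

$$
\nu(\psi_j)-\psi_j(0)=\int_{\{s>0\}}\psi_j\,d\nu-\bar p\,\psi_j(0)\ \ge\ \tfrac14\nu(A)-2\beta\,\nu(0<s<\theta_H)-4\beta\bar p^{\,2}.
$$

By (7), the right side is at least $(c-C\beta)p^2$, with $c$ and $C$ determined by Step 1. We fix $\beta<c/C$. Then $\nu(\psi_j)>\psi_j(0)>0$, so that

$$
f_j':=(\psi_j-\nu(\psi_j))_+\ \text{ vanishes unless }\ \theta_1<s<\theta_H.\tag{9}
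$$

*4. Verification.* We have $\nu(\psi_j)=O(p)$ and $\nu(\psi_j^2)=O(p^2)$. The set $A$ contributes at least a constant times $p^2$ to the variance, so $\operatorname{sd}(\psi_j)\asymp p$. Thus $p\,h_j^{(\ell+3)}$ equals $f_j'$ up to a factor $\asymp1$. It remains to check (S1)–(S3) for the $f_j'$, with $p^2$ in place of $p$.

Property (S1) follows from (7) and (9).

For (S2), suppose that $f_j'>0$ with $j\ge2$. Then $s>\theta_1$ and $\psi_j>0$, so $q_i>0$ for some $i\ge2$. Hence $\Gamma\ge2\beta-O(\eta)$, and $f_1'\ge\beta-O(\eta)>\beta/2$. Integrating over $A$ shows that $\nu(f_2')$ is at least a constant times $p^2$.

For (S3), note that on $[\theta_1,\theta_2]$ every $G_i$ is affine and increasing with slope $\asymp1$. On this interval $\psi_1$ therefore rises continuously from zero to above $1/2$, with slope $\asymp1$ wherever it is positive. It stays above $1/2$ on $[\theta_2,\theta_{H-1}]$, and decreases to zero in the same manner on $[\theta_{H-1},\theta_H]$. By (7) and (9), $f_1'$ has a density $\asymp p^2$ on $(0,1/4)$.

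The events imposed in Steps 1–3 each have conditional probability bounded below independently of $p$, and so does their intersection. ∎
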